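\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZZ}{\mathcal{Z}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\reg}{reg}
\newcommand{\from}{\mathbin{\|}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The cost of tuning e-tests of symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The Fisher-type e-test of symmetry is optimal against a Gaussian shift,
  provided its parameter is set to the unknown value of the shift.
  We find how much e-power must be lost, in the worst case, for not knowing that value.
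  The usual cost of one parameter is $\frac12\log n$ for $n$ observations.
  Here it is $\frac14\log n$, to within $3/2$ for every $n$.
  An unknown scale leaves the coefficient $1/4$ unchanged
  for every regular error distribution except the Gaussian one,
  for which it becomes $3/8$.
  We also solve the problem for Gaussian shifts in randomized blocks with any number $k$ of treatments;
  for $k=2,3,4,5,\dots$ the coefficients are $1/4,1/2,5/6,7/6,\dots$.
\end{abstract}

\section{Introduction}

Fisher's randomization test for matched pairs \cite{Fisher:1935}
holds the magnitudes of the observed differences fixed and treats only their signs as random.
Vovk and Wang \cite{Vovk/Wang:2022} study its counterpart for e-values,
\begin{equation}\label{eq:Fisher}
  F_\lambda(z_1,\dots,z_n)
  :=
  \prod_{i=1}^n\frac{e^{\lambda z_i}}{\cosh(\lambda z_i)},
\end{equation}
and show that its Pitman-type efficiency in the Gaussian model $N(\theta,1)$ is 1.
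This efficiency is attained at $\lambda=\theta$.
Since $\theta$ is unknown, they suggest averaging \eqref{eq:Fisher} over a prior distribution on $\lambda$.

Their definition of an e-variable, however, is conditional on the magnitudes $|z_i|$,
and so the prior may depend on the magnitudes in any way.
Under the alternative, the magnitudes carry information about $\theta$.
How much of the cost of not knowing $\theta$ can they save?
We answer this question up to an additive constant,
allowing all e-variables to compete.

We measure the cost by the worst-case regret in e-power,
a criterion due to Gr\"unwald, de Heide, and Koolen \cite{Grunwald/etal:2024}.
For a simple null hypothesis and a regular compact $d$-parameter alternative,
the minimax regret is the minimax redundancy of universal coding,
$\frac d2\log n+O(1)$ \cite{Clarke/Barron:1994}.
For composite null hypotheses the redundancy is still an upper bound \cite{Giuffrida/etal:2025}.
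At the other extreme, Hao and Gr\"unwald \cite{Hao/Grunwald:2024} show
that conditioning removes the need to learn the parameter
when the two hypotheses are exponential families with the same sufficient statistic.
Minimax-regret e-variables for the mean of a bounded random variable
are found in \cite{Arnold/Clerico:2026}.
For symmetry and other invariance hypotheses,
the optimal e-variable against a given alternative is known \cite{Koning:2023,Larsson/etal:2025},
but we know of no earlier determination of the minimax regret.
It turns out to lie strictly between the two extremes,
and it cannot be found by counting parameters.

Sect.~\ref{sec:regret} contains the definitions and two general bounds,
whose proofs use standard tools of information theory.
In Sect.~\ref{sec:Gauss} we show that the minimax regret in the Gaussian model is about $\frac14\log n$,
which is asymptotically half of what can be achieved with a prior chosen in advance.
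In Sect.~\ref{sec:scale} we add an unknown scale
and find that it raises the coefficient of $\log n$ if and only if the errors are Gaussian.
Sect.~\ref{sec:groups} reduces the problem for a finite group of symmetries
to a question about its invariant polynomials.
In Sect.~\ref{sec:blocks} we answer that question for permutations,
which covers Fisher's test with any number of treatments.
Sect.~\ref{sec:conclusion} lists some questions that remain open.

\section{Regret of e-tests of symmetry}
\label{sec:regret}

The observations $z_1,\dots,z_n$ belong to a Euclidean space $\ZZZ$,
and $G$ is a finite group of orthogonal transformations of $\ZZZ$.
Until Sect.~\ref{sec:groups} the reader may take $\ZZZ=\R$ and $G=\{1,-1\}$,
which gives the symmetry model of \cite{Vovk/Wang:2022}.
The \emph{summary} of the data is the sequence of the orbits $Gz_1,\dots,Gz_n$;
in the case of $G=\{1,-1\}$ it amounts to the magnitudes.
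An \emph{e-variable} is a measurable function $E:\ZZZ^n\to[0,\infty]$ such that
\[
  |G|^{-n}\sum_{g_1,\dots,g_n\in G}E(g_1z_1,\dots,g_nz_n)\le1
  \quad\text{for all $z_1,\dots,z_n$}.
\]
This implies $\int E\d P^n\le1$ for every $G$-invariant probability measure $P$.
The lower bounds in our theorems use only this consequence,
and so the theorems remain true if it is taken as the definition.

The alternatives form an \emph{assay model} $(Q_\theta\mid\theta\in\Theta)$,
where $\Theta\subseteq\R^d$ and $Q_\theta$ has a positive density $q_\theta$.
We write $\E_\theta$ for the expectation under $Q_\theta^n$;
the \emph{e-power} of $E$ is $\E_\theta\log E$ (logarithms are natural).
Let $P_\theta$ be the symmetrization of $Q_\theta$,
with density $p_\theta(z):=|G|^{-1}\sum_{g\in G}q_\theta(gz)$, and set
\[
  F_\theta:=\prod_{i=1}^n\frac{q_\theta(z_i)}{p_\theta(z_i)}.
\]
This is an e-variable.
It is also the likelihood ratio of $Q_\theta^n$ to an element of the null hypothesis,
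and so it has the largest e-power under $Q_\theta$
(by \cite[Lemma~2.1]{Vovk/Wang:2022}; see \cite{Koning:2023,Larsson/etal:2025}).
For $Q_\theta=N(\theta,1)$ it is \eqref{eq:Fisher} with $\lambda=\theta$.

The \emph{regret} of $E$ at $\theta$ and the \emph{minimax regret} of the assay model are
\[
  \reg(E,\theta):=\E_\theta\log F_\theta-\E_\theta\log E,
  \qquad
  R_n:=\inf_E\sup_{\theta\in\Theta}\reg(E,\theta),
\]
the infimum being over all e-variables.
The letters $c$ and $C$ stand for positive constants
that depend only on the assay model and $G$ and may change from line to line.
We will often use the fact that a $G$-invariant function
has the same distribution under $Q_\theta$ and under $P_\theta$.

Our first lemma says that a set of alternatives that the summary cannot tell apart
has to be paid for in full.

\begin{lemma}\label{lem:lower}
  Let $\pi$ be the uniform probability measure on a set $A\subseteq\Theta$ of finite positive volume,
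  and let $T$ be an estimator satisfying $\E_\theta|T-\theta|^2\le dD/n$ for all $\theta\in A$.
  For any $G$-invariant probability measure $P$ with a positive density,
  \[
    R_n
    \ge
    \frac d2\log\frac{n}{2\pi eD}+\log\vol(A)
    -n\int\KL(P_\theta\from P)\,\pi(\mathrm{d}\theta).
  \]
\end{lemma}

\begin{proof}
  Draw $\vartheta$ from $\pi$ and the data from $Q_\vartheta^n$.
  The mutual information between $\vartheta$ and the data
  is at least the differential entropy of $\vartheta$ minus that of $\vartheta-T$.
  The former is $\log\vol(A)$, and the latter is at most $\frac d2\log(2\pi eD/n)$.
  For any $b:\ZZZ^n\to[0,\infty]$ with $\int b\le1$,
  the left-hand side of
  \begin{equation}\label{eq:information}
    \int\E_\theta\log\frac{\prod_i q_\theta(z_i)}{b(z_1,\dots,z_n)}\,\pi(\mathrm{d}\theta)
    \ge
    \frac d2\log\frac{n}{2\pi eD}+\log\vol(A)
  \end{equation}
  is at least this mutual information, and so \eqref{eq:information} holds.
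  Given an e-variable $E$, take $b:=E\prod_i p(z_i)$, where $p$ is the density of $P$.
  The integrand in \eqref{eq:information} then becomes $\reg(E,\theta)+n\KL(P_\theta\from P)$.
\end{proof}

For upper bounds we mix the $F_\eta$ over a prior chosen after seeing the summary.

\begin{lemma}\label{lem:upper}
  Let $w$ be a probability density on $\Theta$
  that depends (measurably) on the data only through the summary.
  Then $E:=\int F_\eta w(\eta)\d\eta$ is an e-variable.
  For any $\theta$ and any nonrandom probability density $\rho$ on $\Theta$,
  \[
    \reg(E,\theta)
    \le
    n\int\KL(Q_\theta\from Q_\eta)\rho(\eta)\d\eta+\E_\theta\KL(\rho\from w).
  \]
\end{lemma}

\begin{proof}
  Replacing each $z_i$ by $g_iz_i$ does not change $w$, and so $E$ is an e-variable.
  By Jensen's inequality,
  $\log E\ge\int\rho(\eta)\log F_\eta\d\eta-\KL(\rho\from w)$.
  It remains to take expectations and use
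  \[
    \reg(F_\eta,\theta)
    =n\KL(Q_\theta\from Q_\eta)-n\KL(P_\theta\from P_\eta)
    \le n\KL(Q_\theta\from Q_\eta).
    \qedhere
  \]
\end{proof}

\begin{remark}
  Selecting a distribution-free test on the basis of a statistic that is sufficient under the null hypothesis
  is the principle behind the adaptive tests of Randles and Hogg \cite{Randles/Hogg:1973}.
  The same freedom for e-values follows from \cite[Theorem~1]{Koning:2023}.
\end{remark}

\section{The Gaussian assay model}
\label{sec:Gauss}

In this section $Q_\theta=N(\theta,1)$.
We estimate $|\theta|$ from the magnitudes and centre a Gaussian prior of variance $v>0$ at the estimate:
\begin{equation}\label{eq:guided}
  \hat\theta:=\Bigl(\frac1n\sum_{i=1}^n z_i^2-1\Bigr)_+^{1/2},
  \qquad
  E_v:=\frac{1}{\sqrt{2\pi v}}\int_\R F_\lambda\,e^{-(\lambda-\hat\theta)^2/(2v)}\d\lambda.
\end{equation}

\begin{theorem}\label{thm:Gauss}
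  For the assay model $(N(\theta,1)\mid\theta\ge0)$ and every $n\ge1$,
  \[
    \Bigl|R_n-\frac14\log n\Bigr|\le\frac32.
  \]
  The upper bound is achieved by $E_v$ with $v=6/\sqrt n$.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:upper}, with the parameter set $\R$ and $\rho$ the density of $N(\theta,1/n)$, gives
  \begin{equation}\label{eq:v}
    \reg(E_v,\theta)
    \le
    \frac12\log(nv)+\frac{1/n+\E_\theta(\hat\theta-\theta)^2}{2v}.
  \end{equation}
  Let $\bar z$ be the sample mean and $S:=\frac1n\sum_i(z_i-\bar z)^2$.
  Since $\hat\theta^2=(\bar z^2+S-1)_+$, for $\theta\ge0$ we have
  \[
    |\hat\theta-\theta|\le|\bar z-\theta|+|S-1|^{1/2}.
  \]
  Here $\E_\theta(S-1)^2=(2n-1)/n^2\le2/n$, and so
  \[
    \frac1n+\E_\theta(\hat\theta-\theta)^2
    \le\frac1n+\bigl(n^{-1/2}+(2/n)^{1/4}\bigr)^2
    \le\frac{6}{\sqrt n}.
  \]
  For $v=6/\sqrt n$ the right-hand side of \eqref{eq:v} is therefore at most
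  $\frac14\log n+\frac12\log6+\frac12<\frac14\log n+1.4$.

  For the lower bound, notice that $p_\theta(z)/p_0(z)=e^{-\theta^2/2}\cosh(\theta z)$, whence
  \[
    \KL(P_\theta\from P_0)\le\log\int\frac{p_\theta^2}{p_0}=\log\cosh(\theta^2)\le\frac{\theta^4}{2}.
  \]
  Lemma~\ref{lem:lower} with $A=[0,a]$, $T=\bar z$, and $P=P_0$ gives
  \[
    R_n\ge\frac12\log\frac{n}{2\pi e}+\log a-\frac{na^4}{10}.
  \]
  For $a^4=5/(2n)$ this exceeds $\frac14\log n-1.45$.
\end{proof}

For the two-sided alternative $\theta\in\R$
we can average $E_v(z_1,\dots,z_n)$ and $E_v(-z_1,\dots,-z_n)$,
which adds at most $\log2$ to the regret.

\begin{remark}
  The growth of $R_n$ is caused by small shifts.
  For $\theta>0$ we have $|\hat\theta-\theta|\le|\hat\theta^2-\theta^2|/\theta$,
  and so $\E_\theta(\hat\theta-\theta)^2\le(2+4\theta^2)/(n\theta^2)$.
  By \eqref{eq:v}, $\reg(E_{1/n},\theta)\le5/2+\theta^{-2}$ for all $n$.
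  Thus the average of $E_{1/n}$ and $E_{6/\sqrt n}$
  is minimax to within a constant and has bounded regret at each $\theta>0$.
\end{remark}

\subsection*{Priors chosen in advance}

Call an e-variable \emph{sequential} if it has the form $\prod_{i=1}^n e_i(z_1,\dots,z_i)$,
where $e_i\ge0$ averages to at most 1 over the sign of $z_i$.
A mixture of \eqref{eq:Fisher} over a nonrandom prior is sequential, even if the prior depends on $n$:
take for $e_i$ the ratio of the mixtures for $i$ and $i-1$ observations.
Choosing $\lambda$ at each step from the previous observations also gives a sequential e-variable.
None of these can match \eqref{eq:guided}.

\begin{proposition}
  Every sequential e-variable $E$ satisfies
  \[
    \sup_{0\le\theta\le1}\reg(E,\theta)\ge\frac12\log n-\frac12\log(2+\log n)-7.
  \]
\end{proposition}

\begin{proof}
  Set $a:=(2+\log n)^{-1/2}$ and let $\theta,\eta\in[0,a]$.
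  In terms of the Hermite polynomials $H_j$,
  which are orthogonal under $N(0,1)$ with squared norms $j!$,
  we have $p_\theta/p_0=\sum_{j\ge0}\theta^{2j}H_{2j}/(2j)!$.
  Since $p_\eta\ge e^{-1/2}p_0$, $|\theta^{2j}-\eta^{2j}|\le2aj|\theta-\eta|$,
  and $\sum_j j^2/(2j)!=e/4$,
  \[
    \KL(P_\theta\from P_\eta)
    \le\int\frac{(p_\theta-p_\eta)^2}{p_\eta}
    \le e^{1/2}\sum_{j\ge1}\frac{(\theta^{2j}-\eta^{2j})^2}{(2j)!}
    \le5a^2(\theta-\eta)^2.
  \]
  Let $\eta_0:=0$, and let $\eta_i$ be the point of $[0,a]$ nearest to the mean of $z_1,\dots,z_i$.
  The function $b:=\prod_i e_i\,p_{\eta_{i-1}}(z_i)$ has integral at most 1.
  For this $b$ and $A=[0,a]$, the integrand in \eqref{eq:information} is
  \[
    \reg(E,\theta)+\sum_{i=0}^{n-1}\E_\theta\KL(P_\theta\from P_{\eta_i})
    \le\reg(E,\theta)+5a^2(2+\log n)
    =\reg(E,\theta)+5.
  \]
  It remains to apply \eqref{eq:information} with $d=D=1$.
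\end{proof}

\section{Unknown scale}
\label{sec:scale}

The estimate in \eqref{eq:guided} relies on the variance being known.
To dispense with this, we need a more general way of building priors.
For $f:\Theta\to\R^s$ set
\[
  V_f(\epsilon):=\sup_{y\in\R^s}\vol\bigl\{\theta\in\Theta:\ |f_j(\theta)-y_j|\le\epsilon\text{ for all }j\bigr\}.
\]

\begin{lemma}\label{lem:moments}
  Let $\Theta\subseteq\R^d$ be compact and convex with nonempty interior,
  and suppose that $\KL(Q_\theta\from Q_\eta)\le C|\theta-\eta|^2$ on $\Theta$.
  Let $u:\ZZZ\to\R^s$ be a $G$-invariant function such that $\sup_\theta\int|u|^2\d Q_\theta<\infty$
  and $f(\theta):=\int u\d Q_\theta$ is Lipschitz.
  Then
  \[
    R_n\le\frac d2\log n+\log V_f(n^{-1/2})+O(1).
  \]
\end{lemma}

\begin{proof}
  Set $\epsilon:=n^{-1/2}$ and $\bar u:=\frac1n\sum_iu(z_i)$, and use the prior density
  \[
    w(\eta):=W^{-1}\exp\bigl(-|f(\eta)-\bar u|/\epsilon\bigr),\qquad\eta\in\Theta.
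  \]
  Splitting $\R^s$ into cubes of side $2\epsilon$ shows
  that the normalizing constant satisfies $W\le CV_f(\epsilon)$.
  Apply Lemma~\ref{lem:upper} with $\rho$ uniform on $(1-\epsilon)\theta+\epsilon\Theta\subseteq\Theta$.
  All points of this set are within $C\epsilon$ of $\theta$,
  and so the first term of the bound is at most $C$.
  The second term is
  \[
    \E_\theta\log W-\log\bigl(\epsilon^d\vol(\Theta)\bigr)
    +\frac1\epsilon\int\E_\theta|f(\eta)-\bar u|\,\rho(\eta)\d\eta.
  \]
  Its last summand is at most $C$,
  because $f$ is Lipschitz and $\E_\theta|\bar u-f(\theta)|\le C\epsilon$.
\end{proof}

Call a probability density $h$ on $\R$ \emph{regular}
if it is even and positive, has finite variance,
and $\psi:=\log h$ has a bounded second derivative.
Examples are the Gaussian and logistic densities
and Student's densities with more than two degrees of freedom.
Let $X$ have density $h$, and let $Q_{\theta,\sigma}$ be the distribution of $\theta+\sigma X$.

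\begin{theorem}\label{thm:scale}
  Let $h$ be regular, $a>0$, and $0<\sigma_1<\sigma_2$.
  For the assay model $(Q_{\theta,\sigma}\mid|\theta|\le a,\ \sigma_1\le\sigma\le\sigma_2)$,
  \[
    R_n=
    \begin{cases}
      \frac38\log n+O(1)&\text{if $h$ is Gaussian}\\[1mm]
      \frac14\log n+O(1)&\text{otherwise}.
    \end{cases}
  \]
\end{theorem}

\begin{proof}
  By rescaling $X$ and the observations we may assume $\E X^2=1$ and $\sigma_2=1$.
  Let $|\psi''|\le B$.
  Then $|\psi'(z)|\le B|z|$, $\E\psi'(X)=0$, and $\E X\psi'(X)=-1$.
  With $\alpha:=(\theta-\theta')/\sigma'$ and $\beta:=\sigma/\sigma'$, Taylor's formula gives
  \begin{align*}
    \KL(Q_{\theta,\sigma}\from Q_{\theta',\sigma'})
    &=\E\bigl(\psi(X)-\psi(\alpha+\beta X)\bigr)-\log\beta\\
    &\le\beta-1-\log\beta+\frac B2\bigl(\alpha^2+(\beta-1)^2\bigr).
  \end{align*}
  Therefore, Lemma~\ref{lem:moments} is applicable, with $d=2$.

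  \emph{Upper bound, Gaussian case.}
  For $u(z):=(z^2,z^4)$ we have
  \[
    f(\theta,\sigma)=\bigl(\theta^2+\sigma^2,\ 3(\theta^2+\sigma^2)^2-2\theta^4\bigr).
  \]
  Knowing $f$ to within $\epsilon$ determines $\theta^4$ and $\theta^2+\sigma^2$ to within $C\epsilon$.
  This confines $\theta$ to a set of length $C\epsilon^{1/4}$
  and, for each $\theta$, confines $\sigma$ to an interval of length $C\epsilon$.
  Hence $V_f(\epsilon)\le C\epsilon^{5/4}$ and $R_n\le(1-\frac58)\log n+O(1)$.

  \emph{Lower bound, Gaussian case.}
  For large $n$ the assay model contains the one-parameter model
  $N(\theta,1-\theta^2)$, $\theta\in A:=[0,n^{-1/8}]$.
  The symmetrization $P_\theta$ of $N(\theta,1-\theta^2)$ is the distribution of $\theta\xi+\sqrt{1-\theta^2}X$,
  where $\xi$ is an independent random sign.
  The mean of $H_j$ under $P_\theta$ is $\theta^j\E H_j(\xi)$,
  and $\E H_j(\xi)=0$ for $j=1,2,3$.
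  By Parseval's identity,
  \[
    \KL(P_\theta\from P_0)
    \le\int\frac{(p_\theta-p_0)^2}{p_0}
    =\sum_{j\ge4}\frac{(\E H_j(\xi))^2}{j!}\theta^{2j}.
  \]
  The series converges at $\theta=1/2$, since $p_{1/2}/p_0$ is bounded,
  and so it is at most $C\theta^8$ for $0\le\theta\le1/2$.
  Lemma~\ref{lem:lower} with $d=1$ and $T=\bar z$ gives $R_n\ge(\frac12-\frac18)\log n-C$.

  \emph{Lower bound, non-Gaussian case.}
  Now we use the submodel $\sigma=1$, $\theta\in A:=[0,n^{-1/4}]$.
  By Taylor's formula, the ratio $p_\theta/h$
  lies between $e^{-B\theta^2/2}\cosh(\theta\psi')$ and $e^{B\theta^2/2}\cosh(\theta\psi')$.
  Hence $|p_\theta/h-1|\le C\theta^2\cosh\psi'$ for $|\theta|\le1$.
  Moreover, $\E\cosh^2\psi'(X)<\infty$, because for all $t\in\R$
  \[
    1=\int h(z+t)\d z\ge\E\exp\bigl(t\psi'(X)-Bt^2/2\bigr).
  \]
  Therefore, $\KL(P_\theta\from P_0)\le\int(p_\theta-h)^2/h\le C\theta^4$,
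  and Lemma~\ref{lem:lower} with $T=\bar z$ gives $R_n\ge(\frac12-\frac14)\log n-C$.

  \emph{Upper bound, non-Gaussian case.}
  Let $\chi$ be the characteristic function of $X$; it is real, even, and continuously differentiable.
  For $\omega>0$ the even function $\cos(\omega z)$ has mean
  \[
    M_\omega(t,\sigma):=\cos(\omega\sqrt t)\,\chi(\omega\sigma),\qquad t:=\theta^2,
  \]
  under $Q_{\theta,\sigma}$.
  Since $\cos(\omega\sqrt t)$ is an entire function of $t$,
  $M_\omega$ is continuously differentiable on $\R\times(0,\infty)$.
  We claim that at each point $(t,\sigma)$ with $t\ge0$
  the gradients of $M_\omega$, $\omega>0$, span $\R^2$.

  Suppose not.
  As $\partial_tM_\omega\ne0$ for small $\omega$,
  there is then a number $\mu$ such that $\partial_\sigma M_\omega=\mu\,\partial_tM_\omega$ for all $\omega>0$.
  If $t=0$, this reads $\chi'(\omega\sigma)=-\frac12\mu\omega\chi(\omega\sigma)$,
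  and so $h$ is Gaussian.
  If $t=\theta^2$ with $\theta>0$, it reads
  \[
    \cos(\omega\theta)\chi'(\omega\sigma)=-\frac{\mu}{2\theta}\sin(\omega\theta)\chi(\omega\sigma),
  \]
  and so $\chi(\omega\sigma)=\cos^\gamma(\omega\theta)$ for some real $\gamma$ and all $|\omega|<\pi/(2\theta)$.
  A characteristic function that is analytic near 0
  is analytic on the whole real line \cite[Theorem~7.1.1]{Lukacs:1970}.
  Analyticity at $\omega=\pi/(2\theta)$ forces $\gamma$ to be a nonnegative integer,
  and then $\chi(\omega\sigma)=\cos^\gamma(\omega\theta)$ for all $\omega$.
  This contradicts the Riemann--Lebesgue lemma, and the claim is proved.

  By the inverse function theorem and compactness,
  $[0,a^2]\times[\sigma_1,\sigma_2]$ is covered by finitely many open sets
  on each of which some pair $(M_\omega,M_{\omega'})$ is bi-Lipschitz.
  Let $u$ consist of the finitely many functions $\cos(\omega z)$ involved.
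  Knowing $f$ to within $\epsilon$ confines $(t,\sigma)$ to a bounded number of squares of side $C\epsilon$.
  Each of them corresponds to a set of area at most $C\epsilon^{1/2}\cdot\epsilon$ in the $(\theta,\sigma)$-plane.
  Hence $V_f(\epsilon)\le C\epsilon^{3/2}$ and $R_n\le(1-\frac34)\log n+O(1)$.
\end{proof}

The lower bound in the non-Gaussian case used only one value of $\sigma$.
For non-Gaussian errors, therefore, not knowing the scale changes the minimax regret by a bounded amount.

\begin{remark}
  The symmetrized alternatives are two-component mixtures,
  and the scales $n^{-1/4}$ and $n^{-1/8}$ are well known in the estimation of mixtures
  \cite{Chen:1995,Chen/Chen:2003}.
  So is the degeneracy of Gaussian location--scale mixtures caused by the heat equation \cite{Ho/Nguyen:2016}.
  Fractional multiples of $\log n$ determined by volumes
  also appear in Watanabe's theory of singular models \cite{Watanabe:2009},
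  where they describe the marginal likelihood for a fixed prior and a fixed true distribution.
\end{remark}

\section{Other groups of symmetries}
\label{sec:groups}

For Gaussian shifts the bound of Lemma~\ref{lem:moments} is tight for a suitable $u$, whatever the group.
Let $\ZZZ$ have dimension $d$, and suppose that 0 is the only vector fixed by all elements of $G$.
(This loses nothing, since adding a fixed vector to $\theta$ does not change $F_\theta$.)
Let $f=(f_1,\dots,f_s)$ be a system of generators of the algebra of $G$-invariant polynomials.
We will use Schwarz's theorem \cite{Schwarz:1975}:
every $G$-invariant $C^\infty$ function on $\ZZZ$
has the form $\Psi\circ f$ for some $\Psi\in C^\infty(\R^s)$.

\begin{theorem}\label{thm:groups}
  For any $a>0$, the assay model $(N(\theta,I)\mid|\theta|\le a)$ has
  \[
    R_n=\frac d2\log n+\log V_f(n^{-1/2})+O(1).
  \]
\end{theorem}

\begin{proof}
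  Let $Y$ and $Y'$ be independent standard Gaussian vectors in $\ZZZ$,
  and set $u(z):=\E f(z+\mathrm{i}Y)$.
  The components of $u$ are real $G$-invariant polynomials.
  The coordinates of $Y'+\mathrm{i}Y$ are independent and all their positive powers have mean 0,
  so that $\int u\d Q_\theta=\E f(\theta+Y'+\mathrm{i}Y)=f(\theta)$.
  The upper bound now follows from Lemma~\ref{lem:moments}.

  For the lower bound we first show that
  \begin{equation}\label{eq:Lipschitz}
    \KL(P_\theta\from P_\eta)\le C|f(\theta)-f(\eta)|^2,\qquad|\theta|,|\eta|\le a.
  \end{equation}
  Set
  \[
    L_\theta(z):=\frac{p_\theta(z)}{p_0(z)}
    =\frac{e^{-|\theta|^2/2}}{|G|}\sum_{g\in G}e^{\langle g\theta,z\rangle}.
  \]
  For each $\phi\in L^2(P_0)$, the function $\theta\mapsto\int\phi L_\theta\d P_0$ is $C^\infty$ and $G$-invariant.
  By Schwarz's theorem there is a constant $C_\phi$ such that
  \[
    \Bigl|\int\phi\,(L_\theta-L_\eta)\d P_0\Bigr|\le C_\phi|f(\theta)-f(\eta)|,
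    \qquad|\theta|,|\eta|\le a.
  \]
  The uniform boundedness principle turns this into
  $\|L_\theta-L_\eta\|_{L^2(P_0)}\le C|f(\theta)-f(\eta)|$.
  Since $\sum_gg\eta=0$, Jensen's inequality gives $L_\eta\ge e^{-a^2/2}$.
  Now \eqref{eq:Lipschitz} follows from
  $\KL(P_\theta\from P_\eta)\le\int(L_\theta-L_\eta)^2/L_\eta\d P_0$.

  Let $A$ be one of the sets in the definition of $V_f(n^{-1/2})$
  whose volume is at least half the supremum, and fix $\eta\in A$.
  By \eqref{eq:Lipschitz}, $n\KL(P_\theta\from P_\eta)\le C$ for all $\theta\in A$.
  It remains to apply Lemma~\ref{lem:lower} with $P=P_\eta$ and $T=\bar z$.
\end{proof}

For example, for central symmetry in $\R^d$ the generators are the products $\theta_i\theta_j$.
Then $V_f(\epsilon)$ is of order $\epsilon^{d/2}$
(use the squares $\theta_i^2$ for the upper bound and the ball of radius $\sqrt\epsilon$ for the lower),
and so $R_n=\frac d4\log n+O(1)$.

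\begin{remark}
  Estimating $\theta$ from the summary is the problem of orbit recovery.
  The use of invariant polynomials in it,
  and bounds on the Kullback--Leibler divergence akin to \eqref{eq:Lipschitz},
  can be found in \cite{Bandeira/etal:2019,Bandeira/etal:2023}.
\end{remark}

\section{Randomized blocks}
\label{sec:blocks}

Suppose that each of $n$ blocks receives all of $k\ge2$ treatments,
and the null hypothesis is that the $k$ responses within a block are exchangeable.
We remove the block effects by subtracting the block means.
The observations then lie in
\[
  \ZZZ:=\{z\in\R^k:\ \text{the coordinates of $z$ sum to 0}\},
\]
$G$ consists of all permutations of the coordinates,
and $\theta=(\theta_1,\dots,\theta_k)\in\ZZZ$ is the vector of treatment effects.
For $k=2$ we recover the hypothesis of symmetry.
The invariant polynomials are generated by the power sums
\[
  s_j(\theta):=\theta_1^j+\dots+\theta_k^j,\qquad j=2,\dots,k.
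\]
Define the integer $m\in\{2,\dots,k\}$ and the number $x\in(0,1]$ by
\begin{equation}\label{eq:m}
  k=\frac{m(m-1)}{2}+xm.
\end{equation}

\begin{theorem}\label{thm:blocks}
  For any $k\ge2$ and $a>0$, the assay model $(N(\theta,I)\mid\theta\in\ZZZ,\ |\theta|\le a)$ has
  \[
    R_n=\frac12\Bigl(k-1-\frac km-\frac{m-3}{2}\Bigr)\log n+O(1).
  \]
\end{theorem}

Table~\ref{tab:blocks} compares the coefficient of $\log n$
with the value $(k-1)/2$ obtained by counting parameters.
For large $k$ the saving is asymptotic to $\sqrt{k/2}$.

\begin{table}[htbp]
  \begin{center}
  \begin{tabular}{l|ccccccc}
    number of treatments $k$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\\hline
    $(k-1)/2$ & $1/2$ & $1$ & $3/2$ & $2$ & $5/2$ & $3$ & $7/2$\\
    minimax coefficient & $1/4$ & $1/2$ & $5/6$ & $7/6$ & $3/2$ & $15/8$ & $9/4$
  \end{tabular}
  \end{center}
  \caption{The coefficient of $\log n$ in the minimax regret}\label{tab:blocks}
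\end{table}

The difficulty in computing $V_f$ is that the power sums degenerate
where several treatment effects nearly coincide.
The following lemma shows that such configurations do not contribute too much volume.

\begin{lemma}\label{lem:volume}
  There is a constant $C$, depending only on $k$,
  such that for all real $y_2,\dots,y_m$ and all positive $\delta_2,\dots,\delta_m$ the set
  \[
    U:=\bigl\{\theta\in\ZZZ:\ 1\le|\theta|\le2,\ |s_j(\theta)-y_j|\le\delta_j\text{ for }j=2,\dots,m\bigr\}
  \]
  satisfies $\vol(U)\le C\delta_2\cdots\delta_{m-1}\delta_m^x$.
\end{lemma}

\begin{proof}
  If $m=2$, then $U$ is a spherical shell of volume at most $C\min(1,\delta_2)\le C\delta_2^x$.
  Let $m\ge3$.
  We ignore the null set of $\theta$ with two equal coordinates.

  Select $m$ coordinates of $\theta\in U$ as follows.
  The first two are the smallest and the largest.
  Each subsequent one is a coordinate farthest from the set of those already selected.
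  These successive distances do not increase, and the last of them, $r(\theta)$, lies in $(0,2]$.
  At the cost of a factor depending on $k$,
  we may consider only those $\theta$ for which the selected coordinates are $\theta_1,\dots,\theta_m$, in this order.
  For $r\in\{1,\frac12,\frac14,\dots\}$,
  let $U_r$ be the set of such $\theta\in U$ with $r<r(\theta)\le2r$.

  Every coordinate of $\theta\in U_r$ is within $2r$ of one of $\theta_1,\dots,\theta_{m-1}$.
  Hence $\theta$ is within $Cr$ of a vector in $\ZZZ$
  that is constant on the parts of a partition of $\{1,\dots,k\}$ into $m-1$ parts.
  Such vectors form finitely many subspaces of dimension $m-2$.
  Therefore, $U_r$ is covered by $Cr^{-(m-2)}$ axis-parallel cubes of side $r$ in $\R^k$.

  Since the coordinates sum to 0 and $|\theta|\ge1$, we have $\theta_2-\theta_1\ge k^{-1/2}$.
  For $3\le j\le m$, the coordinate $\theta_j$ is thus at distance at least $\frac12k^{-1/2}$
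  from one of $\theta_1,\theta_2$,
  and it is at distance at least $r$ from each of $\theta_1,\dots,\theta_{j-1}$.
  For $l\in\{m-1,m\}$ this gives
  \[
    \Delta_l:=\prod_{1\le i<j\le l}|\theta_i-\theta_j|\ge c\,r^{(l-1)(l-2)/2}
    \quad\text{on $U_r$}.
  \]

  Use $\theta_2,\dots,\theta_k$ as coordinates on $\ZZZ$, and fix $\theta_{l+1},\dots,\theta_k$.
  By Vandermonde's formula, the Jacobian of the mapping
  $(\theta_2,\dots,\theta_l)\mapsto(s_2,\dots,s_l)$
  has absolute value $l!\,\Delta_l$.
  The mapping is at most $l!$-to-one,
  as the first $l$ power sums of $l$ numbers determine them up to order.
  Therefore, the corresponding section of $U_r$ has volume at most
  $C\delta_2\cdots\delta_l\,r^{-(l-1)(l-2)/2}$.
  Within one cube, the fixed coordinates range over a set of volume $r^{k-l}$.
  Summing over the cubes,
  \[
    \vol(U_r)\le C\delta_2\cdots\delta_l\;r^{k-l-(m-2)-(l-1)(l-2)/2}.
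  \]
  By \eqref{eq:m}, the exponent of $r$ is $xm$ for $l=m-1$ and $xm-(m-1)$ for $l=m$.
  The geometric mean of these two bounds with weights $1-x$ and $x$ is
  \[
    \vol(U_r)\le C\delta_2\cdots\delta_{m-1}\delta_m^x\,r^x.
  \]
  Since $x>0$, the sum over $r$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
  Set $\kappa:=m-2+x=k/m+(m-3)/2$ and $f:=(s_2,\dots,s_k)$.
  By Theorem~\ref{thm:groups} with $d=k-1$,
  it suffices to show that $c\epsilon^\kappa\le V_f(\epsilon)\le C\epsilon^\kappa$ for small $\epsilon$.
  We will use \eqref{eq:m} in the form
  \begin{equation}\label{eq:balance}
    k-1=\sum_{j=2}^{m-1}j+xm.
  \end{equation}

  On the ball of radius $t:=\epsilon^{1/m}$ we have $|s_j|\le t^j$ for all $j\ge2$.
  For $j\ge m$ this is at most $\epsilon$.
  For $2\le j<m$ the range of $s_j$ is covered by at most $2t^j/\epsilon$ intervals of length $2\epsilon$.
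  By the pigeonhole principle and \eqref{eq:balance},
  \[
    V_f(\epsilon)\ge c\,t^{k-1}\prod_{j=2}^{m-1}\frac{\epsilon}{t^j}
    =c\,\epsilon^{m-2}t^{xm}=c\,\epsilon^\kappa.
  \]

  For the upper bound, let $A$ be the set of $\theta\in\ZZZ$
  with $|s_j(\theta)-y_j|\le\epsilon$ for $j=2,\dots,m$.
  If $y_2\le2\epsilon$, then $A$ lies in the ball of radius $\sqrt{3\epsilon}$,
  and $\vol(A)\le C\epsilon^{(k-1)/2}\le C\epsilon^\kappa$,
  since $k-1\ge2\kappa$ by \eqref{eq:balance}.
  If $y_2>2\epsilon$, set $t:=\sqrt{y_2/2}$, so that $t\le|\theta|\le2t$ on $A$.
  Lemma~\ref{lem:volume} applied to $A/t$, with $\delta_j=\epsilon/t^j$, gives
  \[
    \vol(A)\le Ct^{k-1}\Bigl(\frac{\epsilon}{t^m}\Bigr)^x\prod_{j=2}^{m-1}\frac{\epsilon}{t^j}
    =C\epsilon^\kappa,
  \]
  again by \eqref{eq:balance}.
\end{proof}

The alternatives whose summaries look like those of $N(0,I)$
are those with $|\theta|$ of order at most $n^{-1/4}$,
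and Lemma~\ref{lem:lower} applied to them gives the coefficient $(k-1)/4$.
This is the right answer for two and three treatments only.
From $k=4$ on, the lower bound comes from larger effects, of order $n^{-1/(2m)}$.
There the summary reveals that the treatments differ
but determines only the power sums of their effects of degree less than $m$.

\begin{remark}
  Heinrich and Kahn \cite{Heinrich/Kahn:2018} found a related phenomenon in the estimation of mixtures,
  where the worst case occurs near a degenerate distribution and not at it.
  The triangular numbers in \eqref{eq:m} are familiar from Tarry's problem,
  in which the distribution of power sums is studied by Fourier methods \cite{Arkhipov/etal:2004}.
\end{remark}

\section{Directions of further research}
\label{sec:conclusion}

\subsection*{The constant term}

Theorem~\ref{thm:Gauss} places $R_n-\frac14\log n$ in an interval of length 3.
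We have not shown that this difference converges,
and the constants in our other theorems are not explicit.
For samples as small as Darwin's 15 pairs, analysed in \cite{Fisher:1935,Vovk/Wang:2022},
the constants may matter more than the coefficient of $\log n$.

\subsection*{Dependence on the assay model}

Our e-variables are valid under the whole nonparametric null hypothesis,
but the way they read the magnitudes depends on the assay model.
If the model is wrong, the prior may be concentrated in the wrong place.
Averaging with an ordinary mixture protects against this at a cost of $\log2$.
It would be interesting to know how large a departure from the model
is compatible with a coefficient below $1/2$.

\subsection*{Other designs}

Theorem~\ref{thm:blocks} assumes a known variance and bounded treatment effects,
and Theorem~\ref{thm:scale} shows that the first assumption matters already for $k=2$.
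The case of unknown variance for $k\ge3$ remains open.
Equation \eqref{eq:balance} also suggests a rule for other reflection groups:
fill the dimension with the degrees of the basic invariants, starting from the smallest,
and let $\kappa$ be the (fractional) number of degrees used.
We do not know for which groups this rule gives the order $\epsilon^\kappa$ of $V_f(\epsilon)$.

\end{document}
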